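# A Gini Correlation from the Volumes of Random Simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gini correlation between a numerical vector and a class label works because $\mathbb E\|X-X'\|^\alpha$ is strictly concave in the distribution for $0<\alpha<2$. We extend this property from distances to volumes of every dimension. The $(q+1)$th root of the $\alpha$th moment of the volume of a random $q$-simplex is strictly concave, and its second derivative is negative in every absolutely continuous direction. For $q\ge2$ the root is optimal, and no function of the volume other than a power at most two can be used. Full-dimensional simplices give an analogue of Wilks' lambda that is affine invariant, characterizes independence and requires only an $\alpha$th moment. It controls the Gini correlation of every linear image of the data, uniformly over distributions, and under a moment condition it can be estimated from order $d^2$ observations. We also deduce that Oja's depth determines the distribution, and that the uniform law is the only law on a sphere maximizing these volume moments.

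**Keywords:** Affine invariance, Energy distance, Gini correlation, Lorentzian polynomial, Oja depth, Wilks' lambda

## 1 Introduction

An analysis of variance needs a measure of scatter that cannot decrease when groups are pooled. If pooling different groups always increases it, the share of scatter lying between groups characterizes independence. Dang, Nguyen, Chen and Zhang [7] built their Gini correlation $\rho_g$ in this way from the mean of $\|X-X'\|^\alpha$, in close relation to the distance components of Rizzo and Székely [17].

Distances depend on the units of the coordinates. For that reason $\rho_g$, like its recent logarithmic version [10], is invariant under similarities but not under affine maps. Standardizing by the covariance matrix [7, 8] restores affine invariance at the price of second moments. Dang et al. name an analogue of Wilks' lambda as a problem for future work.

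There is a classical candidate. Wilks' generalized variance [21] is proportional to the mean squared volume of a random simplex. Oja [14] considered other powers of the volume, and Koshevoy and Mosler [12] based a multivariate Gini index on the first power. Pronzato, Wynn and Zhigljavsky [16] studied the family $(\mathbb EV^\alpha)^\tau$, with $V$ the volume of a random $q$-simplex, and proved concavity for $\alpha=2$ and $\tau\le1/q$. That case sees only covariance matrices. For $\alpha=1$ and $q=d$, strict concavity follows from the Brunn–Minkowski inequality for lift zonoids. For other powers the moment has no such interpretation as a volume.

Work in combinatorics gives part of the answer. Anari, Liu, Oveis Gharan and Vinzant [2] proved that determinantal polynomials remain log-concave when their coefficients are raised to a power in $[0,1]$; see also Brändén and Huh [6]. This yields a weak concavity inequality for finitely supported laws, and we do not claim that inequality as new. A characterization of independence needs its equality cases for arbitrary distributions, and these are lost in a passage to the limit.

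We obtain the following results.

- Strict concavity for all $q\le d$ and $0<\alpha<2$, with the equality case of the underlying quadratic inequality. No smoothness or support condition is imposed.
- A complete description of the functions of volume, and of the exponents $\tau$, that admit an analysis of variance.
- An affine invariant Gini correlation that characterizes independence, with an explicit stability bound valid for all distributions.
- A variance bound polynomial in the dimension, the null limit law, and power against every bounded local alternative.

Section 2 sets up the volume functionals. Section 3 proves the main theorems and gives three examples. Section 4 treats inference and Section 5 lists open questions. The Supplement contains the proofs of the remarks and of Example 1.

## 2 Motivation

### 2.1 From distances to volumes

Let $X\in\mathbb R^d$ have law $F$, and let $Y$ take $K\geq2$ values with probabilities $p_k>0$. Write $F_k$ for the law of $X$ in class $k$. Unless stated otherwise, $0<\alpha<2$ and all laws have a finite $\alpha$th moment. The Gini correlation of [7] is
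$$\rho_g(X,Y)=1-\frac{\sum_kp_k\Delta(F_k)}{\Delta(F)},\qquad \Delta(F)=\mathbb E\|X-X'\|^\alpha .$$

Fix $1\le q\le d$ and put $m=q+1$. Let $V(x_1,\dots,x_m)$ be $q!$ times the $q$-dimensional volume of the simplex with these vertices. For independent $X_i\sim F$, define
$$W(F)=\mathbb E\,V(X_1,\dots,X_m)^\alpha,\qquad S(F)=W(F)^{1/m}.$$
We call $W$ the *Gini volume*. It is finite because $V\le\prod_i(1+\|x_i\|)$. For $q=1$ it is $\Delta$. For $q=d$ and $\alpha=2$ it is $(d+1)!\det\operatorname{Cov}(X)$.

### 2.2 Multilinear representation

The proofs use two kinds of kernel $w$ of order $m$.

- The *affine kernel* is $V^\alpha$ on $(\mathbb R^d)^m$.
- The *linear kernel* is $\|u_1\wedge\dots\wedge u_m\|^\alpha$. Its arguments are lines through the origin of a Euclidean space, represented by unit vectors.

Let $\mathcal M$ be the space of finite signed measures, required in the affine case to have a finite absolute $\alpha$th moment. For $h_i\in\mathcal M$ put
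$$W(h_1,\dots,h_m)=\int w\,dh_1\cdots dh_m .$$
We write $\mu^j$ for $j$ repetitions of an argument, and $W(\mu)=W(\mu^m)$.

A positive $\mu\in\mathcal M$ is *nondegenerate* if $W(\mu)>0$. This means that its support contains $m$ independent points, in the affine or linear sense. Any $i<m$ independent points can then be completed to $m$ independent points from the support, so
$$W(\delta_{y_1},\dots,\delta_{y_i},\mu^{m-i})>0\quad\text{for independent }y_1,\dots,y_i.\tag{1}$$

Fixing one argument of either kernel produces a linear kernel. Let $w_2$ be the kernel of order two of the same kind as $w$. For $x\ne y$, let $\pi_yx$ be the line spanned by $x-y$ in the affine case, and by the projection of $x$ on $y^\perp$ in the linear case. Let $h^y$ be the image under $\pi_y$ of the measure $w_2(x,y)\,dh(x)$. Then
$$W(\delta_y,h_2,\dots,h_m)=W'(h_2^y,\dots,h_m^y),\tag{2}$$
where $W'$ is the form of the linear kernel of order $m-1$.

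Finally, define the symmetric bilinear form
$$D_\mu(h,g)=W(h,\mu^{m-1})\,W(g,\mu^{m-1})-W(\mu)\,W(h,g,\mu^{m-2}).$$
It vanishes when either argument is $\mu$.

## 3 Proposed Gini Correlation

### 3.1 Concavity of the Gini volume

**Theorem 3.1.** *Let $w$ be an affine or linear kernel of order $m\ge2$, and let $\mu$ be nondegenerate. Then $D_\mu(h,h)\ge0$ for every $h\in\mathcal M$. If $h\ll\mu$, equality holds only when $h$ is a multiple of $\mu$.*

**Proof.** We use induction on $m$. Step 2 is the spectral argument of [2, 15, 19], included for completeness. Step 3 begins as in the finite theory of [6, 13] and ends by returning to the energy distance.

*Step 1: order two.* By [20, Proposition 2], $\iint\|x-y\|^\alpha\,dg\,dg<0$ for every nonzero $g\in\mathcal M$ of total mass zero. The same holds for the linear kernel. Indeed, $\|x\wedge y\|=2^{-1/2}\|xx^T-yy^T\|_F$ for unit vectors, and $x\mapsto xx^T$ is one-to-one on lines.

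If $h$ is not a multiple of $\mu$, subtract a multiple of $\mu$ to obtain such a $g$. Then
$$D_\mu(h,h)=W(g,\mu)^2-W(\mu)W(g,g)>0 .$$

*Step 2: the inequality for $m\ge3$.* By (1), (2) and the induction hypothesis, every $y$ satisfies
$$W(\delta_y,h,h,\mu^{m-3})\le\frac{W(\delta_y,h,\mu^{m-2})^2}{W(\delta_y,\mu^{m-1})}.\tag{3}$$

Suppose first that $\mu$ has finitely many atoms $x_i$, with masses $\mu_i>0$, and that $h=u\mu$. Put
$$o_i=W(\delta_{x_i},\mu^{m-1}),\qquad A_{ij}=W(\delta_{x_i},\delta_{x_j},\mu^{m-2})\,\mu_j/o_i .$$
The matrix $A$ is stochastic and is self-adjoint for $\langle u,v\rangle=\sum_io_i\mu_iu_iv_i$. Its off-diagonal entries are positive by (1), so its largest eigenvalue $1$ is simple.

Integrating (3) against $\mu$ gives $\langle u,Au\rangle\le\langle Au,Au\rangle$. Each eigenvalue therefore satisfies $\lambda\le\lambda^2$, and all eigenvalues other than $1$ are nonpositive. Hence
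$$D_\mu(h,h)=\langle u,1\rangle^2-\langle1,1\rangle\langle u,Au\rangle\ge0 .$$

In general, replace $\mu$ by $\mu+\varepsilon|h|$. Take the images of both measures under finitely valued maps $T_l$ with $T_lx\to x$, and with $\|T_lx\|\le\|x\|$ in the affine case. Let $l\to\infty$ by dominated convergence, and then let $\varepsilon\to0$.

*Step 3: equality.* Let $h\ll\mu$ and $D_\mu(h,h)=0$. After subtracting a multiple of $\mu$ we may assume $W(h,\mu^{m-1})=0$. Then also $W(h,h,\mu^{m-2})=0$.

Since $D_\mu$ is positive semidefinite on all of $\mathcal M$, we have $D_\mu(h,\delta_y)=0$ for every $y$. That is,
$$W(\delta_y,h,\mu^{m-2})=0\quad\text{for every }y.\tag{4}$$
By (3), the function $y\mapsto W(\delta_y,h,h,\mu^{m-3})$ is nonpositive. Its $\mu$-integral is zero, so it vanishes $\mu$-almost everywhere.

For such $y$, the measures $h^y\ll\mu^y$ attain equality for the linear kernel of order $m-1$. By induction $h^y$ is a multiple of $\mu^y$, and by (4) the multiple is zero. In particular its total mass vanishes:
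$$\int w_2(x,y)\,dh(x)=0\quad\text{for }\mu\text{-almost every }y .$$
Integrate this against $\mu$, and against $h$, which is allowed because $h\ll\mu$. We obtain
$$\iint w_2\,dh\,d\mu=\iint w_2\,dh\,dh=0 .$$
Thus $h$ attains equality for the kernel $w_2$. Step 1 shows that $h$ is a multiple of $\mu$. $\square$

We return to the affine kernel. Write $O_F(y)=W(\delta_y,F^{m-1})$ for the mean $\alpha$th power of the volume of a random simplex with one vertex at $y$.

**Theorem 3.2.** *The functional $S$ is concave on probability laws. It is strictly concave on every segment whose midpoint is nondegenerate. If $F$ is nondegenerate and $G\neq F$, then*
$$\int O_F\,dG>W(G)^{1/m}\,W(F)^{1-1/m}.\tag{5}$$

**Proof.** Let $F_t=(1-t)F+tG$ and $h=G-F\neq0$. If $F_{1/2}$ is degenerate, $S$ vanishes on the whole segment. Otherwise, for $0<t<1$, the law $F_t$ is nondegenerate and $h\ll F_t$. The measure $h$ has mass zero, so it is not a multiple of $F_t$. Theorem 3.1 gives
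$$\frac{d^2}{dt^2}S(F_t)=-(m-1)\,W(F_t)^{1/m-2}D_{F_t}(h,h)<0 .$$
Inequality (5) says that $S(G)$ lies strictly below the tangent at $t=0$. $\square$

For $q=1$, one may replace $V^\alpha$ by any Bernstein function of the squared distance, and no root is needed. The next theorem shows that both freedoms disappear for $q\ge2$.

Call a functional *quasi-concave* if its value at a mixture of two laws is at least the smaller of the two values. This is the least that an analysis of variance requires.

**Theorem 3.3.** *Let $2\le q\le d$, and consider finitely supported laws.*

1. *Let $\phi:[0,\infty)\to[0,\infty)$ be continuous, with $\phi(0)=0$ and $\phi\not\equiv0$. Then $F\mapsto\mathbb E\phi(V)$ is quasi-concave if and only if $\phi(t)=ct^\alpha$ with $c>0$ and $0<\alpha\le2$.*
2. *Let $\alpha,\tau>0$. Then $F\mapsto(\mathbb EV^\alpha)^\tau$ is concave if and only if either $\alpha<2$ and $\tau\le1/(q+1)$, or $\alpha=2$ and $\tau\le1/q$.*

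**Proof.** Sufficiency follows from Theorem 3.2 and, for $\alpha=2$, from [16, Theorem 3.1]. For necessity we work inside $\mathbb R^q$.

*Part 1.* Let $U$ be uniform on the $q-1$ points $0,e_3,\dots,e_q$. Take $x_1,\dots,x_4$ in the plane spanned by $e_1,e_2$. For $a\in(0,\infty)^4$, the law
$$\Big(1-\varepsilon\sum_ia_i\Big)U+\varepsilon\sum_ia_i\delta_{x_i}$$
depends affinely on $a$. Under it, $\mathbb E\phi(V)=c\,\varepsilon^2Q(a)+O(\varepsilon^3)$, where $c>0$ and
$$Q(a)=\sum_{i,j}a_ia_j\,\phi(|\det(x_i,x_j)|).$$
So $Q$ is quasi-concave on the positive orthant.

If $Q(a)>0$ and $u$ is $Q$-orthogonal to $a$, then $Q(a\pm tu)=Q(a)+t^2Q(u)$. Quasi-concavity forces $Q(u)\le0$. Hence $Q$ has at most one positive eigenvalue.

Choose the points $e_1,\ se_1,\ t_0e_2,\ t_0te_2$, where $s,t>0$ and $\phi(t_0)>0$. The matrix of $Q$ has zero diagonal blocks, and its number of positive eigenvalues is the rank of the off-diagonal block. Therefore
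$$\phi(t_0)\,\phi(t_0st)=\phi(t_0s)\,\phi(t_0t).$$
Continuity and $\phi(0)=0$ give $\phi(t)=ct^\alpha$ with $\alpha>0$.

Now choose the points $e_1,\ e_2,\ e_1+e_2,\ e_1-e_2$. Then $Q(u,u,v,v)$ is proportional to $u^2+4uv+2^\alpha v^2$. This form is positive definite when $\alpha>2$, so $\alpha\le2$.

*Part 2.* Part 1 excludes $\alpha>2$. Mixing a point mass with a fraction $\varepsilon$ of a nondegenerate law gives a Gini volume of order $\varepsilon^q$. Thus $\tau\le1/q$ is always necessary.

Let $\alpha<2$, and let $\mu$ be uniform on the vertices of a $q$-simplex. In barycentric coordinates $v\in\mathbb R^m$,
$$W(g,\delta_y,\mu^{m-2})=c\sum_{i<j}\int|v_iy_j-v_jy_i|^\alpha\,dg(v).$$
For $\eta\in\{0,1\}^3$ put $v^\eta=(\eta_1-\tfrac12,\eta_2,\eta_3,0,\dots,0)$, and let $s_\eta=|\eta|-\tfrac12$ be its coordinate sum. Define
$$g=\sum_\eta(-1)^{|\eta|}\,|s_\eta|^\alpha\,\delta_{v^\eta/s_\eta}.$$
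Each expression $|v_i^\eta y_j-v_j^\eta y_i|^\alpha$ is free of at least one of $\eta_1,\eta_2,\eta_3$. Hence $W(g,\delta_y,\mu^{m-2})=0$ for all $y$.

The total mass of $g$ is $M=2^{-\alpha}(3\cdot3^\alpha-5^\alpha-2)$. An exponential sum with three terms has at most two real zeros, and here they are $\alpha=0$ and $\alpha=2$. So $M\neq0$.

The measure $h=\mu-g/M$ has mass zero and satisfies $W(h,\mu^{m-1})=W(h,h,\mu^{m-2})=W(\mu)$. Consequently
$$\frac{d^2}{dt^2}W(\mu+th)^\tau\Big|_{t=0}=\tau m(\tau m-1)\,W(\mu)^\tau ,$$
which is positive for $\tau>1/m$. It stays positive when a little of the mass of $\mu$ is spread over the support of $g$. After that change, $\mu+th$ is a probability law for small $|t|$, and concavity fails. $\square$

The measure $g$ in this proof also shows that the condition $h\ll\mu$ cannot be dropped from the equality statement of Theorem 3.1.

### 3.2 The correlation and its properties

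**Definition 3.1.** For nondegenerate $F$, the *Gini lambda* and the *Gini volume correlation* are
$$\Lambda=\frac{\big(\sum_kp_kW(F_k)^{1/m}\big)^m}{W(F)},\qquad \rho_v(X,Y)=1-\Lambda .$$

For $q=d$, $\alpha=2$ and equal class covariances, $\Lambda$ is the population Wilks' lambda. For $q=1$ and equal values of $\Delta(F_k)$, $\rho_v$ equals $\rho_g$. A within-group term built from square roots also appears in the decomposition of the univariate Gini index in [9].

**Theorem 3.4.** *The Gini volume correlation has the following properties.*

1. *$0\le\rho_v\le1$.*
2. *$\rho_v=0$ if and only if $X$ and $Y$ are independent.*
3. *$\rho_v=1$ if and only if every $F_k$ is concentrated on a flat of dimension $q-1$.*
4. *$\rho_v$ is invariant under similarities. For $q=d$ it is invariant under all invertible affine maps.*

**Proof.** Concavity of $S$ gives the first property. Independence clearly gives $\rho_v=0$. If $F_k\neq F$, write $F=p_kF_k+(1-p_k)G$ with $G\ne F_k$. Theorem 3.2 yields
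$$S(F)>p_kS(F_k)+(1-p_k)S(G)\ge\sum_lp_lS(F_l),$$
so $\rho_v>0$. The third property restates $W(F_k)=0$ for all $k$. The maps in the fourth multiply all $q$-volumes by one constant. $\square$

### 3.3 Connection to the Gini distance correlation

The characterization of independence has a quantitative form whose constants do not depend on the distribution.

**Theorem 3.5.** *For every class $k$ and every flat $H$ of dimension $q-1$,*
$$\left|\frac{\mathbb E[\operatorname{dist}(X,H)^\alpha I(Y=k)]}{\mathbb E\operatorname{dist}(X,H)^\alpha}-p_k\right|\le12\,q\,\rho_v^{\,2^{-q}}.\tag{6}$$
*If $q=d$, then every nonzero matrix $B$ with $d$ columns satisfies*
$$\rho_g(BX,Y)\le24\,Kd\,\rho_v(X,Y)^{2^{-d}}.$$

**Proof.** We apply the Cauchy–Schwarz inequality once for each vertex that is fixed. Błocki [4] used an iteration of this kind for the Monge–Ampère equation.

*Step 1: a differential identity.* Put $\mu_+=p_kF_k$ and $\mu_-=F-\mu_+$. For $s\in\mathbb R$ let
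$$\mu_s=e^s\mu_++e^{-s}\mu_-,\qquad h_s=e^s\mu_+-e^{-s}\mu_- .$$
Choose $y_1,\dots,y_q$ spanning $H$. For $0\le i\le q$, let $W_i$ be the form of order $m-i$ obtained from $W$ by fixing $\delta_{y_1},\dots,\delta_{y_i}$. By (1) and (2), the inequality of Theorem 3.1 holds for $W_i$ when $i<q$. Define
$$b_i(s)=\frac{W_i(h_s,\mu_s^{q-i})}{W_i(\mu_s)}\in[-1,1],$$
and, for $i<q$,
$$E_i(s)=b_i(s)^2-\frac{W_i(h_s,h_s,\mu_s^{q-i-1})}{W_i(\mu_s)}\ge0 .$$
Since $\partial_s\mu_s=h_s$ and $\partial_sh_s=\mu_s$, differentiation gives
$$b_i'=1-b_i^2-(q-i)E_i .\tag{7}$$

Apply the Cauchy–Schwarz inequality for the form $D_{\mu_s}$ of $W_i$ to the measures $h_s$ and $\delta_{y_{i+1}}$. The kernel vanishes at a repeated point, so the result is
$$(b_{i+1}-b_i)^2\le E_i .\tag{8}$$

*Step 2: iteration.* Let $\chi(s)=e^{-2|s|}$, which has integral one. For $i<q$ put $\epsilon_i=(q-i)\int\chi E_i$. By (7),
$$\epsilon_i=\int\chi\,(1-b_i^2)+\int\chi'\,b_i\le3 .$$
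By (8), $\int\chi|b_{i+1}-b_i|\le\sqrt{\epsilon_i}$. Comparing the last display for $i$ and $i+1$ gives
$$\epsilon_{i+1}\le\epsilon_i+4\sqrt{\epsilon_i}\le6\sqrt{\epsilon_i}.$$

To bound $\epsilon_0$, let $f(s)=W(\mu_s)^{1/m}$ and $f_\pm=W(\mu_\pm)^{1/m}$. Then $f'=b_0f$, and (7) gives $f-f''=qE_0f$. Also $e^{-|s|}(f\pm f')\to2f_\pm$ as $s\to\pm\infty$. Integration by parts yields
$$\int e^{-|s|}qE_0f\,ds=2\big(f(0)-f_+-f_-\big).$$
We have $f(s)\ge e^{-|s|}f(0)$, and concavity gives $f_++f_-\ge\sum_lp_lS(F_l)$. Hence $\epsilon_0\le2(1-\Lambda^{1/m})\le2\rho_v$.

By induction $\epsilon_i\le36\rho_v^{2^{-i}}$. Summing over $i<q$,
$$\int\chi\,|b_q-b_0|\le6q\,\rho_v^{2^{-q}}.\tag{9}$$

*Step 3: comparison of two flats.* Let $\theta_H$ be the ratio in (6). The kernel of $W_q$ is a multiple of $\operatorname{dist}(x,H)^\alpha$, so
$$b_q(s)=\frac{e^s\theta_H-e^{-s}(1-\theta_H)}{e^s\theta_H+e^{-s}(1-\theta_H)} .$$
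For two flats $H$ and $H'$, these functions differ by at least $2e^{-2|s|}|\theta_H-\theta_{H'}|$. The function $b_0$ does not depend on the flat. So (9) gives $|\theta_H-\theta_{H'}|\le12q\rho_v^{2^{-q}}$. As $H'$ moves off to infinity, $\theta_{H'}\to p_k$ by dominated convergence. This proves (6).

Now let $q=d$, and let $\varepsilon$ be the right side of (6). For a standard normal vector $\xi$, $\|Bz\|^\alpha$ is a constant times $\mathbb E|\langle B^T\xi,z\rangle|^\alpha$. Averaging (6) over hyperplanes through $y$ gives
$$p_k\int\|B(x-y)\|^\alpha dF_k(x)\ge(p_k-\varepsilon)_+\int\|B(x-y)\|^\alpha dF(x).$$
Write $\Delta_B$ for the Gini mean difference of $BX$. Using this inequality in each variable, $p_k^2\Delta_B(F_k)\ge(p_k-\varepsilon)_+^2\Delta_B(F)$. Hence $p_k\Delta_B(F_k)\ge(p_k-2\varepsilon)\Delta_B(F)$, and summing over $k$ gives $\rho_g(BX,Y)\le2K\varepsilon$. $\square$

### 3.4 Examples

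**Example 1 (noise coordinates).** Let $q=d$ and $X=(U,Z)$. Suppose $U\in\mathbb R^r$ has nonsingular class covariances $\Sigma_k$ and total covariance $\Sigma$. Let $Z$ be standard normal and independent of $(U,Y)$. As $d\to\infty$ with the law of $(U,Y)$ fixed,
$$\rho_v(X,Y)\to1-\left(\frac{\prod_k(\det\Sigma_k)^{p_k}}{\det\Sigma}\right)^{\alpha/2},\qquad \rho_g(X,Y)\to0 .$$
The ratio in parentheses is Wilks' criterion for equality of both means and covariances. So noise drives $\rho_g$ to zero, while $\rho_v$ retains every difference in the first two moments.

**Example 2 (Oja depth).** Oja's depth is a decreasing function of $O_F$ with $q=d$ and $\alpha=1$. Koshevoy [11] showed that it determines compactly supported laws of full dimension. The conclusion holds for all nondegenerate laws, all $q$ and all $\alpha\in(0,2)$, and equality on the supports is enough.

Indeed, suppose $O_F=O_G$ on both supports and $F\ne G$. Then $W(G)=\int O_F\,dG$, and (5) gives $W(G)>W(F)$. By symmetry $W(F)>W(G)$, a contradiction.

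**Example 3 (largest random simplices).** Let $C\subset\mathbb R^d$ be compact and not contained in a flat of dimension $q-1$. By weak compactness some law on $C$ maximizes $W$, and by Theorem 3.2 it is unique. It is therefore invariant under every isometry of $C$.

On a sphere, the uniform law is thus the only maximizer of $\mathbb EV^\alpha$, for every $q\le d$ and $0<\alpha<2$. Bilyk et al. [3] solved this problem for $\alpha=2$ and left the smaller powers open in general. Maximality needs only the weak inequality, and uniqueness needs the equality case.

## 4 Inference

### 4.1 Estimation

Given $n$ independent observations, let $\hat\Lambda$ and $\hat\rho_v$ be the coefficients of the empirical law. Write $(n)_j=n(n-1)\cdots(n-j+1)$. The kernel vanishes at repeated points, so
$$W(\hat F)=\frac{(n)_m}{n^m}\,U_n ,$$
where $U_n$ is the U-statistic with kernel $V^\alpha$. The strong law for U-statistics [18] gives $\hat\rho_v\to\rho_v$ almost surely.

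When $q=d$, this U-statistic has order $d+1$. Concavity lets us control all its projections by the first one. Put
$$r_j(x_1,\dots,x_j)=\frac{W(\delta_{x_1},\dots,\delta_{x_j},F^{m-j})}{W(F)},\qquad r=r_1,\qquad\kappa(F)=\mathbb E\,r(X)^2\ge1 .$$

**Theorem 4.1.** *If $F$ is nondegenerate and $n\ge m$, then*
$$\operatorname{Var}\frac{U_n}{W(F)}\le\exp\left(\frac{e^2\kappa(F)\,m^2}{n-q}\right)-1 .$$
*Let $K$ and the $p_k$ be fixed, while the nondegenerate class laws, $d$ and $q$ may vary with $n$. Let $\kappa$ be the largest of $\kappa(F),\kappa(F_1),\dots,\kappa(F_K)$. If $\kappa m^2/n\to0$, then $\hat\Lambda/\Lambda=1+O_P(m\sqrt{\kappa/n})$.*

**Proof.** By (5) and homogeneity, $W(\nu)/W(F)\le(\int r\,d\nu)^m$ for every positive $\nu\in\mathcal M$. Bounds of this form are known as entropic independence [1]. Take
$$\nu=F+\frac1m\sum_{i\le j}\frac{\delta_{x_i}}{r(x_i)} .$$
The right side of the bound is $(1+j/m)^m\le e^j$. All terms in the multilinear expansion of the left side are nonnegative. Keeping those that contain each $\delta_{x_i}$ exactly once gives
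$$(m)_j\,r_j(x_1,\dots,x_j)\le(em)^j\prod_{i\le j}r(x_i).$$

The $j$th Hoeffding component of the normalized kernel has second moment at most $\mathbb Er_j^2$. Hence
$$\operatorname{Var}\frac{U_n}{W(F)}\le\sum_{j=1}^m\frac{(m)_j^2}{j!\,(n)_j}\,\mathbb Er_j^2\le\sum_{j\ge1}\frac1{j!}\left(\frac{e^2\kappa(F)m^2}{n-q}\right)^j .$$

For the second claim, note that $(n)_m/n^m\ge1-m^2/n$. Applying the variance bound to the pooled sample, and to each class given the labels, shows that $W(\hat F)/W(F)$ and $W(\hat F_k)/W(F_k)$ are $1+O_P(m\sqrt{\kappa/n})$. So is $(\hat p_k/p_k)^m$. The numerator of $\Lambda$ is increasing and homogeneous of degree one in the numbers $p_k^mW(F_k)$, which proves the claim. $\square$

**Remark 4.1.** The constant $\kappa(F)$ is at most the supremum, over flats $H$ of dimension $q-1$, of
$$\frac{\mathbb E\operatorname{dist}(X,H)^{2\alpha}}{(\mathbb E\operatorname{dist}(X,H)^{\alpha})^2}.$$
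For $q=d$ this is a condition on one-dimensional projections. If the classes are log-concave, $\kappa$ is bounded in terms of $\alpha$ and $\min_kp_k$ alone, so $n/d^2\to\infty$ suffices.

**Remark 4.2.** The order $m^2$ cannot be improved. If $m\to\infty$ and $n=o(m^2)$, no estimator of $W(F)$ is uniformly consistent in relative error over the laws with $\kappa(F)\le2$.

### 4.2 Testing dependence

Here $d$ is fixed, $F$ is nondegenerate and $\mathbb E\|X\|^{2\alpha}<\infty$. Consider the kernel
$$\Gamma(x,y)=r(x)r(y)-r_2(x,y)=D_F(\delta_x,\delta_y)/W(F)^2 .$$
It is continuous, and it is positive semidefinite by Theorem 3.1. It has mean zero in each variable, and $\Gamma(x,x)=r(x)^2$. Let $\lambda_s$ be its positive eigenvalues on $L^2(F)$, with orthonormal eigenfunctions $\varphi_s$. Then $\sum_s\lambda_s=\kappa(F)$.

**Theorem 4.2.** *The $\varphi_s$ form a basis of the mean-zero functions in $L^2(F)$. Suppose class $k$ has law $(1+u_k/\sqrt n)F$, where the $u_k$ are bounded, have mean zero and satisfy $\sum_kp_ku_k=0$. Then*
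$$n\hat\rho_v\ \xrightarrow{\ d\ }\ \binom m2\sum_s\lambda_s\,\chi^2_{K-1}(\nu_s),\qquad \nu_s=\sum_kp_k\Big(\int u_k\varphi_s\,dF\Big)^2,$$
*with independent chi-square variables of noncentrality $\nu_s$. A test using the null quantile of this limit has limiting power above its level, unless every $u_k$ vanishes $F$-almost everywhere.*

**Proof.** If a mean-zero $u\in L^2(F)$ is orthogonal to all $\varphi_s$, then $D_F(uF,uF)=0$. The equality case of Theorem 3.1 gives $u=0$. This proves completeness.

Assume first that $X$ and $Y$ are independent. Let $G$ be any of $\hat F,\hat F_1,\dots,\hat F_K$, and put $h=G-F$. The kernels $r_j$ are square integrable and vanish on diagonals. So $W(h^j,F^{m-j})=O_P(n^{-j/2})$ by [18, Section 6.3.2]. Expanding $W(F+h)$ and taking the $m$th root,
$$\frac{S(G)}{S(F)}=1+\int r\,dh-\frac{m-1}2\iint\Gamma\,dh\,dh+o_P(n^{-1}).$$
The linear terms cancel in $S(\hat F)-\sum_k\hat p_kS(\hat F_k)$. Therefore
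$$n\hat\rho_v=\binom m2\sum_s\lambda_s\sum_kn_k\Big(\int\varphi_s\,d(\hat F_k-\hat F)\Big)^2+o_P(1),$$
where $n_k$ is the size of class $k$.

The stated alternatives are contiguous to the null, so this expansion holds under them too. The inner sum is the between-class sum of squares of $\varphi_s(X)$. By the central limit theorem, finitely many of these sums converge jointly to independent $\chi^2_{K-1}(\nu_s)$ variables. The terms with $s>s_0$ have null expectation at most $K\sum_{s>s_0}\lambda_s$, so they are negligible as $s_0\to\infty$, again by contiguity.

If some $u_k\ne0$, completeness gives some $\nu_s>0$. A noncentral chi-square variable has strictly larger tail probabilities than the central one, which gives the last assertion. $\square$

In practice the labels can be permuted, which gives a test of exact level. It is consistent against every fixed alternative with $F$ nondegenerate, assuming only an $\alpha$th moment. To see this, note that a permuted class consists of the first $n_k$ terms of a random ordering of $X_1,\dots,X_n$, and that this ordering is an i.i.d. sample from $F$. The permuted statistic therefore tends to zero in probability, while $\hat\rho_v\to\rho_v>0$.

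### 4.3 Computation issues

Direct evaluation uses $\binom nm$ determinants. For $q=d$, let $L$ be the Gram matrix of the vectors $(1,x_i)$. Then
$$W(\hat F)=\frac{m!}{n^m}\sum_{|J|=m}\det(L_J)^{\alpha/2}.$$
The randomized algorithm of [2] approximates such a sum within a factor $1\pm\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. Thus $\hat\Lambda$ can be approximated in polynomial time even when the dimension grows.

## 5 Conclusion and Future Work

The strict concavity behind the Gini correlation is the first case of a theorem about simplices of every dimension. The admissible powers are the same in all dimensions, and for triangles and higher simplices no other function of the volume is admissible. The top-dimensional case gives a Wilks' lambda that vanishes from one exactly under dependence, in the sense that $\Lambda<1$ if and only if $X$ and $Y$ are dependent.

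Two questions remain open. The exponent $2^{-d}$ in Theorem 3.5 gives uniformity over distributions but is too small for numerical use, and we do not know whether an exponent of order $1/d$ holds. Also, the limit law in Theorem 4.2 is for fixed dimension. A version for growing $d$ would allow a comparison with the normal likelihood ratio test suggested by Example 1.

## Supplement

**Derivation of Example 1.** Here $V$ is the absolute determinant of a square matrix of order $d+1$. Its columns are the vector of ones, the $r$ columns of $U$-values and $d-r$ independent normal columns. Orthogonalize them in this order. The normal columns contribute independent chi factors whose laws do not depend on $U$. Hence
$$W(F)=c_{d,r,\alpha}\,\mathbb E(\det\hat\Sigma)^{\alpha/2},$$
where $\hat\Sigma$ is the sample covariance of $d+1$ copies of $U$. The same formula holds in each class.

The Cauchy–Binet formula gives $\mathbb E\det\hat\Sigma=(d)_r\,d^{-r}\det\Sigma\le\det\Sigma$. Since $\alpha<2$, the variables $(\det\hat\Sigma)^{\alpha/2}$ are uniformly integrable, and their means tend to $(\det\Sigma)^{\alpha/2}$. The power mean of order $1/m$ in $\Lambda$ tends to the geometric mean, which gives the first limit. For the second, $\Delta(F)$ and every $\Delta(F_k)$ are asymptotic to $(2d)^{\alpha/2}$. $\square$

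**Proof of Remark 4.1.** By the base-times-height formula, $O_F(x)$ is a mixture of the functions $\operatorname{dist}(x,H)^\alpha$. Minkowski's integral inequality gives the stated bound.

For $q=d$, each such distance is the absolute value of an affine function. Under a log-concave law, the ratio of its moments is bounded by a constant $C_\alpha$ [5]. If $a_k$ is the $\alpha$th moment of the distance in class $k$, then
$$\sum_kp_kC_\alpha a_k^2\le\frac{C_\alpha}{\min_kp_k}\Big(\sum_kp_ka_k\Big)^2 .$$
This gives the bound for the mixture. $\square$

**Proof of Remark 4.2.** Let $F$ put masses $a_1,\dots,a_m$ on $m$ affinely independent points. Then $W(F)$ is proportional to $\prod_ia_i$. At the $i$th point $r=1/(ma_i)$, so $\kappa(F)=m^{-2}\sum_ia_i^{-1}$.

Take $a_1=m^{-2}$ or $a_1=4m^{-2}$, with the other masses equal. For $m\ge7$ both laws have $\kappa<2$. Their Gini volumes differ by the factor
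$$4\Big(1-\frac3{m^2-1}\Big)^{m-1}\ge\frac52 .$$
Samples of size $n$ from the two laws are within total variation distance $3n/m^2$, so they cannot be told apart when $n=o(m^2)$. $\square$
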